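\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Online Row Sampling Without Matrix Concentration Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online row sampler builds a spectral approximation to a tall $n\times d$ matrix $\bv A$ by keeping or dropping each row as it arrives. Cohen, Musco and Pachocki proved that it suffices to sample each row by its ridge leverage score against the rows already kept. This gives multiplicative error $\epsilon$ and additive error $\delta$ with $\Oh(d\log d\,\log(\epsilon\norm{\bv A}_2^2/\delta)/\epsilon^2)$ rows. Their proof applies the matrix Freedman inequality to a stopped martingale, and needs a second concentration argument for the sample size.

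We give a short proof of this theorem from first principles, for the same algorithm with the same constants. Accuracy follows from one scalar supermartingale, the trace of a matrix power, which we control by Cauchy--Schwarz. There is no stopping time, and the sample size is bounded by a deterministic count.

We also give a short proof of the size bound for their asymptotically optimal algorithm.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $\bv A$ be an $n\times d$ matrix with rows $\bv a_1,\dots,\bv a_n$. Given $\epsilon\in(0,1)$ and $\delta>0$, we want a matrix $\At$, made of a few rescaled rows of $\bv A$, such that
\begin{equation}\label{eq:goal}
(1-\epsilon)\bv A^T\bv A-\delta\bv I\preceq\At^T\At\preceq(1+\epsilon)\bv A^T\bv A+\delta\bv I .
\end{equation}
If all of $\bv A$ is available, independent sampling by leverage scores achieves this with $\Oh(d\log d/\epsilon^2)$ rows \cite{SS11}. Cohen, Musco and Pachocki \cite{CMP16} introduced the \emph{online} problem, in which the decision on each row is made on arrival and is final. Their main theorem concerns an algorithm, \textsc{Online-Sample}, that scores each row against the current sample. It shows that this costs only an extra factor of $\log(\epsilon\norm{\bv A}_2^2/\delta)$ in the number of rows.

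\subsection{Earlier Analyses of Online Row Sampling}

The difficulty in analyzing \textsc{Online-Sample} is feedback: the sample determines the probabilities, which in turn determine the sample. The proof in \cite{CMP16} deals with this twice. For accuracy (their Lemma~3.3), it stops the error martingale when it first becomes large, shows that until then the computed scores dominate the true ones, and applies the matrix Freedman inequality. That inequality is derived in \cite{Tro11} from Lieb's concavity theorem. For size (their Lemma~3.4), it builds an exponential supermartingale that compares the sum of the computed scores with a log-determinant. One must then pass from this sum to the number of rows actually kept. Later papers adapt the same analysis to other settings \cite{GK19,WY22}.

Recently Goranci, Kyng, Probst Gutenberg, Zhao and Z\"ocklein \cite{GKP26} showed that online leverage score sampling approximates every prefix even when the rows are chosen adaptively. They oversample by $\log n$ in place of $\log d$. Their proof uses a new Freedman-type inequality, again derived from Lieb's theorem, together with a stopping time, a bound on the sum of online leverage scores, and the scalar Freedman inequality. They also report an independent proof of robustness, which we have not examined.

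\subsection{Our Results}

We prove the main theorem of \cite{CMP16} (their Theorem~2.3, our Theorem~\ref{thm:main}) using only calculus, basic linear algebra, and the Cauchy--Schwarz and Markov inequalities. The algorithm is unchanged, the failure probability is at most $1/d$, and no bound depends on $n$. Section~\ref{sec:analysis} contains the entire proof. It never compares the computed scores with true leverage scores and never bounds their sum. It needs no trace inequality such as those of Lieb or Golden--Thompson.

Section~\ref{sec:bss} is a supplement, not used in the main proof. It derives the optimal expected size of the second algorithm of \cite{CMP16}, \textsc{Online-BSS}, from a single log-determinant potential.

Several ingredients have precedents. Our row count is the determinant argument of \cite[Theorem~2.2]{CMP16}, applied to the output instead of the input; such arguments are also standard for linear bandits \cite{APS11}. Traces of powers serve as sparsification potentials in \cite{ALO15,LS15}. In particular, Lemma~\ref{lem:rankone} is close to \cite[Lemma~3.4]{LS15}, which is proved with the Lieb--Thirring inequality. We instead bound mixed products by the extreme one, as in moment proofs of the matrix Khintchine inequality \cite{Tro16}. Charging in advance for undecided rows is the method of pessimistic estimators \cite{Rag88,WX08}; see \cite{MPR26} for a trace exponential version in sparsification. The analysis of \textsc{Online-BSS} in \cite{CMP16} also adds multiples of future rows to its matrices. Our contribution is the observation that a pessimistic estimator built from powers absorbs the feedback in \textsc{Online-Sample} with no further argument.

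\section{Overview}

Throughout, $\bv A$ is fixed in advance, $d\ge2$, and logarithms are natural. Zero rows are never sampled and affect nothing, so we assume there are none. Figure~\ref{fig:alg} gives the algorithm. In \cite{CMP16} the sampling probability is written $\min(c\min((1+\epsilon)\tau_i,1),1)$, which equals our $p_i$ because $c\ge1$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6in}
$\At=\textsc{Online-Sample}(\bv A,\epsilon,\delta)$
\begin{enumerate}
\item Put $\lambda:=\delta/\epsilon$, $c:=8\log d/\epsilon^2$ and $k:=(1+\epsilon)c$. Start from an empty sample $\At_0$.
\item When row $\bv a_i$ arrives:
\begin{enumerate}
\item Compute $\tau_i:=\bv a_i^T(\At_{i-1}^T\At_{i-1}+\lambda\bv I)^{-1}\bv a_i$ and $p_i:=\min(k\tau_i,1)$.
\item With probability $p_i$, append $\bv a_i/\sqrt{p_i}$ to the sample. In either case call the result $\At_i$.
\end{enumerate}
\item Output $\At:=\At_n$.
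\end{enumerate}
\end{minipage}}
\caption{The sampling algorithm of \cite{CMP16}}
\label{fig:alg}
\end{figure}

\begin{theorem}[Cohen, Musco and Pachocki]\label{thm:main}
With probability at least $1-1/d$, the output of \textup{\textsc{Online-Sample}} satisfies \eqref{eq:goal} and its number of rows is at most
\[
(k+1)\,d\,\log\big(2+2\epsilon\norm{\bv A}_2^2/\delta\big)
=\Oh\big(d\log d\,\log(\epsilon\norm{\bv A}_2^2/\delta)/\epsilon^2\big).
\]
\end{theorem}

As in \cite{CMP16}, the $\Oh$-form presumes that the last logarithm is at least a positive constant. The explicit bound holds for all parameters.

The proof rests on one feature of the algorithm. When $p_i<1$, the rescaled row $\bv a_i/\sqrt{p_i}$ has score exactly $1/k$ against the current sample. This holds on every run, whether or not the sample is accurate.

Since this score is at least $1/k$, keeping the row multiplies a determinant by at least $1+1/k$, which bounds the number of rows. Since it is at most $1/k$, each random jump is small \emph{relative to the current sample}. Freedman's inequality asks for jumps that are small on a fixed scale, and this mismatch is the reason for the stopping time in earlier proofs. For the trace of a $q$-th power, relative smallness is enough. We give each unread row a provisional weight $\rho$ close to $1$, and show that replacing $\rho$ by the row's random weight does not increase the expected trace. Positive $q$ then controls the largest eigenvalue, and negative $q$ the smallest.

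\section{Analysis of the Sampling Scheme}\label{sec:analysis}

Let $w_i:=1/p_i$ if row $i$ is kept and $w_i:=0$ otherwise. Normalize by $\bv S:=\bv A^T\bv A+\lambda\bv I$, setting
\[
\bv u_i:=\bv S^{-1/2}\bv a_i,\qquad
\bv M_i:=\bv S^{-1/2}(\At_i^T\At_i+\lambda\bv I)\bv S^{-1/2}\succ\bv 0 .
\]
Then
\[
\bv M_i=\bv M_{i-1}+w_i\bv u_i\bv u_i^T,\qquad
\tau_i=\bv u_i^T\bv M_{i-1}^{-1}\bv u_i,\qquad
\bv M_0+\sum_{i=1}^n\bv u_i\bv u_i^T=\bv I .
\]
Because $\epsilon\lambda=\delta$, the guarantee \eqref{eq:goal} says exactly that the eigenvalues of $\bv M_n$ lie in $[1-\epsilon,1+\epsilon]$.

We first show that an accurate sample is automatically small.

\begin{lemma}\label{lem:count}
On every run satisfying \eqref{eq:goal}, the number $N$ of rows kept is at most $(k+1)\,d\log(2+2\norm{\bv A}_2^2/\lambda)$.
\end{lemma}

\begin{proof}
Since $\det(\bv I+\bv v\bv v^T)=1+\bv v^T\bv v$, keeping row $i$ gives $\det\bv M_i/\det\bv M_{i-1}=1+\tau_i/p_i\ge1+1/k$. Using $\bv M_n\preceq2\bv I$ and $\bv M_0=\lambda\bv S^{-1}$, we get
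\[
e^{N/(k+1)}\le(1+1/k)^N\le\frac{\det\bv M_n}{\det\bv M_0}\le2^d\,(1+\norm{\bv A}_2^2/\lambda)^d. \qedhere
\]
\end{proof}

For accuracy, we need to know how the trace of a power responds to a rank-one update.

\begin{lemma}\label{lem:rankone}
Let $\bv B\succ\bv 0$ and $0<\bv u^T\bv B^{-1}\bv u\le\tau$. For an integer $q\ne0$, let $f(t):=\tr(\bv B+t\bv u\bv u^T)^q$. Then for $t\ge0$, the derivative $f'(t)$ has the sign of $q$, and
\[
0\le f''(t)\le(q-1)\,\tau f'(t).
\]
Consequently $f$ is convex and $f'(t)\le e^{(q-1)\tau t}f'(0)$.
\end{lemma}

\begin{proof}
Put $\bv C:=\bv B+t\bv u\bv u^T$ and $m_j:=\bv u^T\bv C^j\bv u>0$ for $j\in\mathbb Z$. The product rule, with $\bv C'=\bv u\bv u^T$ and $(\bv C^{-1})'=-\bv C^{-1}\bv u\bv u^T\bv C^{-1}$, gives
\[
f'=q\,m_{q-1},\qquad f''=|q|\sum_j m_j\,m_{q-2-j}.
\]
The sum is over $0\le j\le q-2$ if $q>0$, and over $q-1\le j\le-1$ if $q<0$. In both cases it has $|q-1|$ terms, and all indices lie between $-1$ and $q-1$.

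By Cauchy--Schwarz, $m_j^2\le m_{j-1}m_{j+1}$, so $m_{j+1}/m_j$ is nondecreasing in $j$. Thus moving two indices apart, with their sum fixed, cannot decrease the product of the two $m$'s. Each term is therefore at most $m_{-1}m_{q-1}$. Also $m_{-1}\le\tau$, since $\bv C\succeq\bv B$. Hence
\[
0\le f''\le q(q-1)\,\tau\,m_{q-1}=(q-1)\,\tau f'.
\]
The upper bound says that $e^{-(q-1)\tau t}f'(t)$ is nonincreasing, which gives the last claim.
\end{proof}

This bounds the positive and negative moments of the output at once.

\begin{lemma}\label{lem:moments}
For every integer $q\ne0$,
\[
\E\tr\bv M_n^q\le d\rho^q,\qquad\text{where}\quad\rho:=\int_0^1e^{(q-1)s/k}\,ds .
\]
\end{lemma}

\begin{proof}
Note that $\rho\ge1$ if $q>0$, and $0<\rho<1$ if $q<0$. Define
\[
\bv Z_i:=\bv M_i+\rho\sum_{j>i}\bv u_j\bv u_j^T .
\]
The eigenvalues of $\bv Z_0=\bv M_0+\rho(\bv I-\bv M_0)$ lie between $1$ and $\rho$, so $\tr\bv Z_0^q\le d\rho^q$. As $\bv Z_n=\bv M_n$, it suffices to show that $\tr\bv Z_i^q$ is a supermartingale.

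Condition on the first $i-1$ decisions, and let
\[
\bv B:=\bv M_{i-1}+\rho\sum_{j>i}\bv u_j\bv u_j^T,\qquad f(t):=\tr(\bv B+t\bv u_i\bv u_i^T)^q .
\]
Then $\tr\bv Z_{i-1}^q=f(\rho)$ and $\tr\bv Z_i^q=f(w_i)$. Since $\bv B\succeq\bv M_{i-1}$, Lemma~\ref{lem:rankone} applies with $\tau=\tau_i$.

If $p_i=1$, then $f(w_i)=f(1)\le f(\rho)$, because $f'$ has the sign of $q$. Otherwise $\tau_i/p_i=1/k$, so $f'(s/p_i)\le e^{(q-1)s/k}f'(0)$ and
\[
\E f(w_i)=f(0)+p_i\big(f(1/p_i)-f(0)\big)
=f(0)+\int_0^1f'(s/p_i)\,ds
\le f(0)+\rho f'(0)\le f(\rho),
\]
where the last step is convexity.
\end{proof}

It remains to choose $q$ and apply Markov's inequality to $\tr\bv M_n^q$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the largest eigenvalue, take $q:=\lceil k\log(1+\epsilon)\rceil\ge2\epsilon k/3$. For $s\in[0,1]$ we have $e^{(q-1)s/k}\le(1+\epsilon)^s\le1+\epsilon s$. So $\rho\le1+\epsilon/2$, and by Lemma~\ref{lem:moments},
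\[
\Pr[\lambda_{\max}(\bv M_n)>1+\epsilon]
\le d\left(\frac{1+\epsilon/2}{1+\epsilon}\right)^{q}
\le d\exp\left(-\frac{\epsilon q}{2(1+\epsilon)}\right)
\le d\,e^{-\epsilon^2c/3}=d^{-5/3}.
\]
For the smallest eigenvalue, take $q:=-\lceil\epsilon c\rceil$. As $\epsilon^2c\ge2$, we have $1-q\le\epsilon c+2\le\epsilon k$, and hence $e^{(q-1)s/k}\ge1-\epsilon s$. So $\rho\ge1-\epsilon/2$, and
\[
\Pr[\lambda_{\min}(\bv M_n)<1-\epsilon]
\le d\left(\frac{1-\epsilon}{1-\epsilon/2}\right)^{|q|}
\le d\,e^{-\epsilon|q|/2}
\le d\,e^{-\epsilon^2c/2}=d^{-3}.
\]
Thus \eqref{eq:goal} fails with probability at most $d^{-5/3}+d^{-3}\le1/d$. Whenever it holds, Lemma~\ref{lem:count} gives the bound on the number of rows.
\end{proof}

The same proof works for any oversampling parameter $c\ge2/\epsilon^2$, with failure probability at most $2d\,e^{-\epsilon^2c/3}$.

\section{The Asymptotically Optimal Algorithm}\label{sec:bss}

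The algorithm \textsc{Online-BSS} of \cite{CMP16}, which builds on \cite{BSS12,LS15}, saves the factor $\log d$ by using different probabilities. Let $\bv A_i$ consist of the first $i$ rows of $\bv A$, and write the two gaps in \eqref{eq:goal} at time $i$ as
\[
\bv U_i:=\delta\bv I+(1+\epsilon)\bv A_i^T\bv A_i-\At_i^T\At_i,\qquad
\bv L_i:=\delta\bv I-(1-\epsilon)\bv A_i^T\bv A_i+\At_i^T\At_i .
\]
The algorithm appends $\bv a_i/\sqrt{p_i}$ with probability
\[
p_i:=\min\big((2/\epsilon+1)\alpha_i+(2/\epsilon-1)\beta_i,\,1\big),\qquad
\alpha_i:=\bv a_i^T\bv U_{i-1}^{-1}\bv a_i,\quad
\beta_i:=\bv a_i^T\bv L_{i-1}^{-1}\bv a_i .
\]
The proof of \cite[Theorem~4.1]{CMP16} bounds each $\E p_i$ by a multiple of an online ridge leverage score, using a doubly indexed family of barriers, and then sums these scores. We bound the total directly, and so do not recover the estimate for individual rows.

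\begin{theorem}[Cohen, Musco and Pachocki]\label{thm:bss}
The output of \textup{\textsc{Online-BSS}} always satisfies \eqref{eq:goal}, and its expected number of rows is at most $24\,d\log(1+\epsilon\norm{\bv A}_2^2/\delta)/\epsilon^2$.
\end{theorem}

\begin{proof}
We show by induction that $\bv U_i,\bv L_i\succ\bv 0$, which gives \eqref{eq:goal}, and that $\Psi_i:=\log\det\bv U_i+\log\det\bv L_i$ gains at least $\epsilon^2p_i/12$ in conditional expectation at step $i$.

Condition on the first $i-1$ decisions, define $w_i$ as before, and put
\[
x:=(\epsilon+1-w_i)\alpha_i,\qquad y:=(\epsilon-1+w_i)\beta_i .
\]
The eigenvalues of $\bv U_{i-1}^{-1/2}\bv U_i\bv U_{i-1}^{-1/2}$ are $1,\dots,1,1+x$, and likewise for $\bv L$ with $y$. So if $x,y>-1$, both gaps stay positive definite and the gain is $\log(1+x)+\log(1+y)$. Note also that $\alpha_i+\beta_i\ge\epsilon p_i/3$.

If $p_i=1$, then $x,y\ge0$ and $x+y\ge\epsilon^2/3$, so the gain is at least $\log(1+\epsilon^2/3)\ge\epsilon^2/4$.

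If $p_i<1$, then $\alpha_i,\beta_i\le\epsilon p_i$ and $\alpha_i\le p_i/3$. Hence $x\ge-\alpha_i/p_i\ge-1/3$ and $y\ge-(1-\epsilon)\epsilon\ge-1/4$. Since $w_i$ has mean $1$ and variance $1/p_i-1$,
\[
\E x=\epsilon\alpha_i,\qquad \E x^2=(\epsilon^2+1/p_i-1)\alpha_i^2\le\alpha_i^2/p_i\le\epsilon\alpha_i,
\]
and the same holds for $y$ with $\beta_i$. As $\log(1+z)\ge z-\frac34z^2$ for $z\ge-1/3$, the expected gain is at least $\epsilon(\alpha_i+\beta_i)/4\ge\epsilon^2p_i/12$. This completes the induction.

Finally, $\bv U_n+\bv L_n=2\delta\bv I+2\epsilon\bv A^T\bv A$, so the $2d$ eigenvalues of $\bv U_n$ and $\bv L_n$ have mean at most $\delta+\epsilon\norm{\bv A}_2^2$. By the AM--GM inequality and $\Psi_0=2d\log\delta$,
\[
\frac{\epsilon^2}{12}\sum_{i=1}^n\E p_i\le\E\Psi_n-\Psi_0\le2d\log(1+\epsilon\norm{\bv A}_2^2/\delta). \qedhere
\]
\end{proof}

\section{Future Work}

The proof of Theorem~\ref{thm:bss} never refers to unread rows. It therefore also applies when each row is a function of the earlier decisions, with $\norm{\bv A}_2$ replaced by a bound valid on every run. Lemma~\ref{lem:moments} does refer to unread rows, so our proof of Theorem~\ref{thm:main}, like the original, needs $\bv A$ to be fixed in advance. We leave open whether traces of powers give an equally short proof of the adaptive guarantee of \cite{GKP26}.

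\end{document}
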